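# Collaborative Filtering from Short Histories: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recommender can gather more users, or more selections per user. We determine how far the first can replace the second in the mixture model with $k$ clusters, $N$ items, and users drawn independently from an unknown population. The benchmark is the best recommender that knows the population and sees $n$ selections of the user it serves.

With no further assumption on the clusters or the population, training histories of length $s$, where $C\sqrt{kn}\le s\le n$, attain any fixed fraction below one of this benchmark. The number of users required is $N^2\exp(O(k\log(en/k)+kn/s))$. When $k$, $n/k$ and $N/(k^2n)$ exceed absolute constants, these bounds are tight: the length threshold and the logarithm of the number of users are both optimal up to constant factors. Below the threshold, even unlimited data can guarantee only an $O(1/k)$ fraction. The main tool is an inequality that extrapolates the law of a low-rank history from length $s$ to length of order $s^2/k$ in total variation.

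**Keywords:** Collaborative filtering, mixture model, empirical Bayes, polynomial approximation

## 1. INTRODUCTION

**More Users or Longer Histories.** Collaborative filtering is meant to let a large crowd make up for the little that is known about each of its members. Kleinberg and Sandler [7], building on Kumar et al. [10], asked how generally this hope can be turned into a theorem. They let the number of users grow while each history stays bounded, and compared the algorithm with an omniscient one that knows every user's preferences.

For disjoint clusters whose top items have comparable weight, they proved convergence. For the general Mixture Model of Hofmann and Puzicha [6], they showed that convergence is impossible. Their later work [8] recovers it under quantitative independence assumptions.

The impossibility arises because a user's own history may not reveal what she likes, even to someone who knows the whole model. No amount of data about other people can repair that. The most a crowd can supply is knowledge of the population. This leaves a question that makes sense in every mixture model: *when is a large crowd as good as knowing the population?*

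The answer depends on the lengths of the histories. Suppose that the data consists of many casual users with $s$ selections each, and that we must serve a regular customer who has made $n\ge s$ selections. We show that the threshold is $s=\Theta(\sqrt{kn})$ when $n$ is large compared with $k$, and we find the number of users needed above it.

**The Model.** There is a set $\mathbf I$ of $N$ items, and $\Delta$ denotes the set of probability vectors on $\mathbf I$.

- *Users and populations.* A user is a vector $p\in\Delta$. A population is a probability measure $\mu$ on $\Delta$. The *rank* of a measure is the dimension of the linear span of its support. In the Mixture Model, users are convex combinations of $k$ cluster distributions, so the rank is at most $k$. The Weighted Model of [7] is the case in which the clusters have disjoint supports.
- *Histories.* A history of length $s$ is produced by drawing $p$ from $\mu$ and then $s$ independent items from $p$. The algorithm knows $k$ and receives $M\ge1$ independent histories of length $s$.
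- *Recommendations.* The algorithm outputs a rule $r:\mathbf I^n\to\mathbf I$. Its utility is $\Lambda_\mu(r)=\mathbb E\,p_{r(X)}$, where $p$ is a fresh user and $X$ is her history of length $n$. The benchmark is $\mathrm{OPT}_n=\max_r\Lambda_\mu(r)$. The omniscient value is $\mathrm{OPT}=\mathbb E\max_i p_i$.

Throughout, $C$ and $c$ denote positive absolute constants, and logarithms are natural.

**Our Results.** Define
$$L(k,n,s)=k\log\frac{en}{k}+\frac{kn}{s}.$$

**THEOREM 1.1.** *Let $0<\gamma<1$ and $k_\gamma=k+\lceil\log(1/\gamma)\rceil$. Suppose that*
$$C\sqrt{k_\gamma n}\le s\le n\qquad\text{and}\qquad M\ge N^2e^{C\,L(k_\gamma,n,s)}.$$
*There is an algorithm whose rule has expected utility at least $(1-\gamma)\mathrm{OPT}_n$ for every population of rank at most $k$. If $N^2$ is replaced by $N^8$, the rule can be computed and evaluated in time polynomial in $M$ and $n^k$.*

The theorem has no separation, balance or conditioning parameter. Its guarantee is multiplicative even when all utilities are of order $1/N$. Each of its requirements on the data is necessary.

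**THEOREM 1.2.** *Let $k\ge C$, $n\ge Ck$, $N\ge4k^2n$ and $1\le s\le n$. Suppose that at least one of the following holds:*

*(a) $s\le c\sqrt{kn}$;*

*(b) $M\le e^{c\,L(k,n,s)}$;*

*(c) $M\le N^2/(kn)^4$.*

*Then for every algorithm there is a Weighted Model population with at most $k$ clusters on which $\mathrm{OPT}_n\ge0.99\,\mathrm{OPT}$, while the algorithm has expected utility $O(1/k)\cdot\mathrm{OPT}$.*

Recommending the best seller to everyone already achieves a fraction of order $1/k$ [7]. In these instances, then, personalization gains at most a constant factor.

Fix $\gamma\le1/2$ and take $k,n,N$ as in Theorem 1.2. No number of users suffices when $s\le c\sqrt{kn}$. When $C\sqrt{k_\gamma n}\le s\le n$, the least sufficient number satisfies
$$\log M=\Theta\Big(\log N+k\log\frac{en}{k}+\frac{kn}{s}\Big).$$

Both theorems rest on an inequality about moments. For a finite signed measure $\nu$ on $\Delta$, let $\|\nu\|$ be the total mass of $|\nu|$, and let $\nu^{(n)}=\int p^{\otimes n}d\nu$. For a population, $\nu^{(n)}$ is the law of a history of length $n$. Call $g\in\mathbb C^N$ a *test* if $\|g\|_\infty\le1$. Write $g\cdot p=\sum_ig_ip_i$, without conjugation, and put
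$$[\nu]_t=\max_{\text{tests }g}\Big|\int(g\cdot p)^t\,d\nu\Big|\;\le\;\|\nu^{(t)}\|_1 .$$

**THEOREM 1.3.** *Let $\kappa$ be a positive integer, let $\nu$ have rank at most $\kappa$, and let $t,n$ be positive integers with $C\sqrt{\kappa n}\le t\le n$. Then*
$$\|\nu^{(n)}\|_1\le e^{-\kappa}\|\nu\|+e^{C\,L(\kappa,n,t)}\,[\nu]_t .$$

In particular, suppose that two populations of rank at most $k$ have the same law on histories of length $s$. For $s\le n\le cs^2/k$, their laws on histories of length $n$ are within $e^{-\Omega(s^2/n)}$ in total variation. In the language of topic models, short documents nearly determine the law of quadratically longer ones.

**Further related work.** Competing with the rule that knows the population is the empirical Bayes problem of Robbins [17]. If there are only $k$ distinct users, histories of length $2k-1$ identify the population [15]. That result does not cover users who mix the clusters freely.

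For arbitrary populations of rank $k$, Li, Rabani, Schulman and Swamy [11] learn $\mu$ to transportation distance $\varepsilon$ from histories of length $\tilde O(k^{11}/\varepsilon^{10})$. Transportation bounds do not by themselves yield Theorem 1.3. Coins of bias $0$ and $1/n$ can be distinguished in $n$ tosses, so that route needs $\varepsilon\ll1/n$. Already for two items, such accuracy requires histories longer than $n$ [18].

For two items, Tian, Kong and Valiant [18] and Vinayak et al. [20] obtain optimal transportation rates. We follow their scheme of approximating a function by a polynomial and then bounding the cost of estimating that polynomial. Our factor $e^{O(d^2/t)}$ for degree $d$ has a one-dimensional counterpart in [20].

Without a crowd, $s$ samples from a distribution on $k$ points can be amplified only to $s+O(s/\sqrt k)$ samples [2]. Quadratic gains are familiar from the approximation of $x^n$ [13] and from quantum replication [5], which suggested our use of square roots of probabilities.

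Theorem 1.3 depends on a quantitative form of the Bernstein–Walsh–Siciak theorem. Proving such theorems by weighted $L^2$ estimates is an established method; see [12] for a version that is asymptotic in the degree. Our function $u$ below is the known extremal function of the simplex [3]. The new step is a weight, adapted to $\nu$, that limits the loss to $e^{O(\kappa)}$ uniformly over all $\kappa$-dimensional sections of the simplex.

## 2. A RECOMMENDATION ALGORITHM FOR ARBITRARY POPULATIONS

We describe the algorithm for the first part of Theorem 1.1. The faster version appears at the end of Section 4. Set
$$t=s-1,\qquad\kappa=10k_\gamma,\qquad\varepsilon=e^{-\kappa},\qquad\delta=\varepsilon/A,$$
where $A$ is the coefficient of $[\nu]_t$ in Theorem 1.3. Then $\varepsilon\le\gamma e^{-10k}$. Both $\log(1/\delta)$ and $\log n$ are $O(L(k_\gamma,n,s))$.

**Measuring Correlations.** For an item $i$ and a test $g$, let $\hat\chi(i,g)$ be the average over the training histories $(X_1,\dots,X_s)$ of
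$$\mathbf 1\{X_1=i\}\,g_{X_2}\cdots g_{X_s}.$$
Its expectation is $\chi_\mu(i,g)=\int p_i\,(g\cdot p)^t\,d\mu$.

**Fitting a Population.** Among populations of rank at most $k$, choose $\hat\mu$ for which $\max_{i,g}|\hat\chi(i,g)-\chi_{\hat\mu}(i,g)|$ is within $\delta/N$ of the infimum.

**Choosing the Rule.** Output the best rule for $\hat\mu$. On history $x$, it recommends an item $i$ maximizing $\hat\mu^{(n+1)}(x,i)$.

**Plan of the Analysis.** Section 3 proves Theorem 1.3, which turns agreement of correlations into agreement on long histories. Section 4 applies it to the users who select a given item. A basis of at most $2k$ items then controls all $N$ items at once.

## 3. ANALYSIS: THE EXTRAPOLATION INEQUALITY

Fix $\nu\ne0$ as in Theorem 1.3, and let $\lambda=|\nu|/\|\nu\|$. Let $V\subseteq\mathbb C^N$ be the complex span of the support, of dimension $q\le\kappa$. If $q=1$, then $\|\nu^{(n)}\|_1=[\nu]_t$, so we assume $q\ge2$. Define
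$$\sigma(z)=\sum_iz_i,\qquad H=\{z\in V:\sigma(z)=1\},\qquad\tau=\sqrt{\kappa/n}\le1 .$$
For $z\in H$, define $u(z)\ge0$ by $\cosh u(z)=\|z\|_1$. Let
$$\Omega=\{z\in H:u(z)<\tau\},\qquad\Omega'=\{z\in H:u(z)<\tau/2\}.$$
Integrals over subsets of $H$ use Lebesgue measure, in real dimension $2q-2$. Let $v_*$ be the volume of $\{h\in V:\sigma(h)=0,\ \|h\|_1\le3\}$.

Most of the section is devoted to the following statement.

**PROPOSITION 3.1.** *There is an absolute constant $C_0$ with the following property. Let $d=\lceil C_0\sqrt{\kappa n}\rceil$, and let $F$ be a polynomial with $|F(z)|\le\|z\|_1^n$ on $H$. Then some polynomial $Q$ on $H$ of degree at most $d$ satisfies*
$$\int|F-Q|\,d\lambda\le e^{-\kappa},\qquad|Q(z)|\le(e/\tau)^{C\kappa}e^{(d+\kappa)u(z)}\quad(z\in H).$$

We first smooth $\lambda$ into a density on $H$. We then replace the density by a plurisubharmonic (psh) weight. Finally we extend $F$ to a domain in $V$ and truncate the Taylor series of the extension. The basic facts about psh functions that we use are in [9].

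**Square-root coordinates.** A *root* of $z\in\mathbb C^N$ is a vector $\zeta$ with $\zeta_i^2=z_i$ for all $i$; we write $z=\zeta^2$. Let $\rho(z,z')$ be the least Euclidean distance between a root of $z$ and a root of $z'$. This is a metric, since changes of sign are isometries.

Let $z\in H$, and let a root $\zeta$ have real part $x$ and imaginary part $y$. From $\zeta\cdot\zeta=1$ and $|\zeta|^2=\|z\|_1$ we get
$$x\cdot y=0,\qquad|x|=\cosh(u/2),\qquad|y|=\sinh(u/2).\tag{1}$$
Points $p\in\Delta$ have real roots, so $\rho(z,p)\ge u(z)/2$.

Put $\beta=5\kappa$.

**LEMMA 3.2.** *There is a positive continuous function $\omega$ on $\mathbb C^N$ such that:*

*(i) $\omega(z)\le(1+\rho(z,z')/\tau)^\beta\,\omega(z')$ for all $z,z'$;*

*(ii) $\omega\ge(\tau/3)^\beta/v_*$ on $\Delta$;*

*(iii) $\int_H\omega\le e^{C\kappa}$;*

*(iv) $\int|P|^2d\lambda\le2^\beta\int_{\Omega'}|P|^2\omega$ for every polynomial $P$.*

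*Proof.* For $p\in H\cap\Delta$ and $h\in V$ with $\sigma(h)=0$, put
$$R_p(h)^2=\sum_i\frac{|h_i|^2}{p_i+|h_i|},$$
with $0/0=0$. The two numbers $|\sqrt{p_i}\pm\sqrt{p_i+h_i}|^2$ have product $|h_i|^2$ and sum $2(p_i+|p_i+h_i|)$. The larger one therefore lies between $\frac12(p_i+|h_i|)$ and $4(p_i+|h_i|)$. Hence
$$\tfrac12R_p(h)\le\rho(p,p+h)\le2R_p(h).$$
Also $R_p(\xi h)\le|\xi|^{1/2}R_p(h)$ for complex $\xi$ with $|\xi|\le1$.

Let $B_p=\{p+h:R_p(h)<\tau/8\}$, and let $v(p)$ be its volume. On $B_p$ we have $\rho(\cdot,p)<\tau/4$. Thus $B_p\subseteq\Omega'$ and $v(p)\le v_*$. Since $R_p(h)^2\le\|h\|_1$, the volumes $v(p)$ have a positive lower bound. The scaling inequality for $R_p$ gives
$$\operatorname{vol}\{z\in H:\rho(z,p)<2^j\tau\}\le2^{4\kappa(j+4)}v(p)\qquad(j\ge0).\tag{2}$$

Define
$$\omega(z)=\int\big(1+\rho(z,p)/\tau\big)^{-\beta}\,\frac{d\lambda(p)}{v(p)} .$$
Part (i) follows from the triangle inequality. Part (ii) holds because $\rho\le2$ on $\Delta\times\Delta$. Summing (2) over dyadic shells bounds the integral in (iii) by $\sum_{j\ge0}2^{-\beta(j-1)+4\kappa(j+4)}\le e^{C\kappa}$.

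For (iv), the set $B_p-p$ is invariant under multiplication by complex numbers of modulus one. The mean value inequality on circles gives $|P(p)|^2\le v(p)^{-1}\int_{B_p}|P|^2$. Now integrate against $\lambda$. ∎

We will use the following observation twice. Suppose that $\Phi$ is psh on $\mathbb C^N$, that $e^\Phi$ is continuous, and that $\Phi$ is invariant under changes of sign of the coordinates. Then $\Psi(\zeta^2)=\Phi(\zeta)$ defines a psh function $\Psi$. Indeed, roots are locally holomorphic away from the coordinate hyperplanes, and these hyperplanes are removable because $e^\Psi$ is continuous.

Put $J=\lceil1/\tau\rceil-1$ and $\alpha=\beta J/2$.

**LEMMA 3.3.** *There is a psh function $\Psi$ on $V$ such that:*

*(i) $\Psi(\xi z)=\Psi(z)+\alpha\log|\xi|$ for complex $\xi\ne0$;*

*(ii) $e^{\Psi}\le(3/\tau)^\beta v_*\,e^{\alpha u}$ on $H$;*

*(iii) $6^{-\beta}\omega\le e^{-\Psi}\le2^\beta\omega$ on $\Omega$.*

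*Proof.* Let $T$ be the normalized Chebyshev polynomial of the second kind, given by
$$T(\cos\theta)=\frac{\sin((J+1)\theta)}{(J+1)\sin\theta}=\frac1{J+1}\sum_{l=0}^J\cos((J-2l)\theta).$$
It has degree $J$ and the parity of $J$. For a real unit vector $a$, the expression
$$T_a(\zeta)=(\zeta\cdot\zeta)^{J/2}\,T\big(a\cdot\zeta/\sqrt{\zeta\cdot\zeta}\big)$$
is therefore a homogeneous polynomial of degree $J$. Define
$$\Psi(\zeta^2)=\max_{a}\big[\beta\log|T_a(\zeta)|-\log\omega(a^2)\big].$$
The observation above applies to the right side. So $\Psi$ is well defined and psh, and (i) holds.

Let $z=\zeta^2\in H$, and write $a\cdot\zeta=\cos\theta$. By (1), this number lies in the filled ellipse with semi-axes $\cosh(u/2)$ and $\sinh(u/2)$. Hence $|\operatorname{Im}\theta|\le u/2$ and $|T_a(\zeta)|\le e^{Ju/2}$. Together with Lemma 3.2(ii), this proves (ii).

Now let $z\in\Omega$, and abbreviate $\rho=\rho(z,a^2)$. We claim that
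$$|T_a(\zeta)|\le\frac6{1+\rho/\tau}.\tag{3}$$
If $\rho<2\tau$, this follows from $e^{Ju/2}\le2$. Suppose that $\rho\ge2\tau$. We have
$$\rho^2\le|\zeta\mp a|^2=\cosh u+1\mp2\operatorname{Re}\cos\theta$$
and $\cosh u-1\le\tau^2$. Both numbers $|1\mp\cos\theta|$ are thus at least $\rho^2/4$. One of them is at least $1$, so $|\sin\theta|\ge\rho/2$. Moreover, $|\sin((J+1)\theta)|\le\cosh1\le2$. This gives $|T_a(\zeta)|\le4\tau/\rho$, and (3) follows.

By (3) and Lemma 3.2(i), $e^{\Psi(z)}\le6^\beta/\omega(z)$. For the other direction, take $a=x/|x|$ in the notation of (1). Then $a\cdot\zeta=|x|\ge1$, so $T_a(\zeta)\ge1$. Also $\rho(z,a^2)\le e^{u/2}-1\le\tau$. Hence $e^{\Psi(z)}\ge1/\omega(a^2)\ge2^{-\beta}/\omega(z)$. ∎

We need the Ohsawa–Takegoshi extension theorem [14], with the constant proved by Błocki [4].

> Let $D$ be a pseudoconvex domain contained in $\mathbb C^{q-1}\times\{|\xi|<1\}$, and let $\Psi$ be psh on $D$. Let $f$ be holomorphic on the slice $D_0=D\cap\{\xi=\xi_0\}$, with $\int_{D_0}|f|^2e^{-\Psi}<\infty$. Then $f$ has a holomorphic extension $\tilde f$ to $D$ with
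> $$\int_D|\tilde f|^2e^{-\Psi}\le\pi(1-|\xi_0|^2)^2\int_{D_0}|f|^2e^{-\Psi}.$$

The theorem is often stated with $\xi_0=0$. The form above follows by a Möbius change of $\xi$, multiplying the extension by the normalized derivative of that map.

*Proof of Proposition 3.1.* We proceed in three steps.

**1. Extension.** Put
$$G(z)=\|z\|_1+\sqrt{\|z\|_1^2-|\sigma(z)|^2}.$$
If $\zeta$ has real part $x$ and imaginary part $y$, then $G(\zeta^2)^{1/2}$ is the sum of the singular values of the real $N\times2$ matrix $(x\ y)$. This is a complex norm of $\zeta$, invariant under changes of sign. Its logarithm is psh, and so $\log G$ is psh.

It follows that $D=\{z\in V:G(z)<1\}$ is pseudoconvex. It is closed under multiplication by scalars of modulus at most one. We have $|\sigma|<1$ on $D$ and $G=e^u$ on $H$.

Use $\sigma$ as the coordinate $\xi$. The slice at $\xi_0=e^{-\tau}$ is $e^{-\tau}\Omega$, and on it we define $f(e^{-\tau}z)=F(z)$. On $\Omega$ we have $|F|^2\le(\cosh\tau)^{2n}\le e^\kappa$. By Lemmas 3.2(iii) and 3.3,
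$$\int_{D_0}|f|^2e^{-\Psi}=e^{-\tau(2q-2-\alpha)}\int_\Omega|F|^2e^{-\Psi}\le e^{-\tau(2q-2-\alpha)}e^{C\kappa}.$$

Let $\tilde f=\sum_{j\ge0}f_j$ be the expansion of the extension into homogeneous polynomials. It converges throughout $D$. Its terms are orthogonal for the weight $e^{-\Psi}$, because the domain and the weight are invariant under scalar rotation. Put $F_j=e^{-j\tau}f_j|_H$. Then $\deg F_j\le j$, and $F=\sum_jF_j$ on $\Omega$.

Let $b_j=2j+2q-\alpha$. Writing points of $D$ as $\xi z$ with $z\in H$, we obtain
$$\int_D|f_j|^2e^{-\Psi}=2\pi\int_H|f_j|^2e^{-\Psi}\int_0^{e^{-u}}r^{b_j-1}\,dr .$$
Thus $f_j=0$ unless $b_j>0$. Since $1-e^{-2\tau}\le2\tau$, the extension theorem gives
$$\sum_{j:\,b_j>0}E_j\le\tau^2e^{C\kappa},\qquad\text{where}\quad E_j=\frac1{b_j}\int_H|F_j|^2e^{-\Psi}e^{b_j(\tau-u)}.\tag{4}$$

**2. Truncation.** Let $Q=\sum_{j\le d}F_j$. By Lemmas 3.2(iv) and 3.3(iii),
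$$\int|F_j|^2d\lambda\le12^\beta E_j\,b_j\,e^{-b_j\tau/2}.$$
Note that $d\ge C_0\kappa/\tau$. If $C_0\ge3$, then $d\ge\alpha$, so $b_j\ge j$ for $j>d$. Use (4), the Cauchy–Schwarz inequality, and the bound $ye^{-y/2}\le4e^{-y/4}$ to get
$$\Big(\int|F-Q|\,d\lambda\Big)^2\le e^{C\kappa}\tau^2\sum_{j>d}b_je^{-b_j\tau/2}\le4e^{C\kappa}\tau\sum_{j>d}e^{-j\tau/4}\le16\,e^{(C-C_0/4)\kappa}.$$
Here $C$ does not depend on $C_0$. We fix $C_0$ so that the right side is at most $e^{-2\kappa}$.

**3. Growth.** Let $j\le d$ and $b_j>0$. We have $b_j+\alpha\le2(d+\kappa)$ and $\tau^2b_je^{-b_j\tau}\le1$. Hence (4) and Lemma 3.3(ii) imply
$$\int_H|F_j|^2e^{-2(d+\kappa)u}\le(e/\tau)^{C\kappa}v_* .$$
The $\ell_1$ ball in $H$ of radius $\tau^2/2$ about $z$ has volume $(\tau^2/6)^{2q-2}v_*$. On this ball $u\le u(z)+\tau$, since $\cosh(u+\tau)\ge\cosh u+\tau^2/2$. The mean value inequality and $(d+\kappa)\tau=O(\kappa)$ now give
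$$|F_j(z)|\le(e/\tau)^{C\kappa}e^{(d+\kappa)u(z)}.$$
Summing the $d+1=O(\kappa/\tau)$ terms changes only the constant $C$. ∎

It remains to express $Q$ through tests. The next lemma is a form of the Cauchy–Fantappiè–Leray formula [16], and we include a proof.

**LEMMA 3.4.** *If $P$ is a homogeneous polynomial of degree $t$ on $V$ with $|P(z)|\le\|z\|_1^t$, then*
$$\Big|\int P\,d\nu\Big|\le\binom{t+q-1}{t}[\nu]_t .$$

*Proof.* By the Hahn–Banach theorem, the restrictions of tests to $V$ are exactly the functionals of dual norm at most one. The statement thus makes sense for any norm on $V\cong\mathbb C^q$, and it is preserved under limits of norms. We may therefore assume that $\phi(z)=\|z\|^2$ is smooth and strongly convex away from $0$.

Let $\xi_a=\partial\phi/\partial z_a$. Homogeneity gives $\xi\cdot z=\phi$, and $\xi$ has dual norm at most $\|z\|$. The form
$$\Theta=d\xi_1\wedge\dots\wedge d\xi_q\wedge dz_1\wedge\dots\wedge dz_q$$
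is a constant multiple of $\det(\partial^2\phi/\partial z_a\partial\bar z_b)$ times volume. This determinant is positive and bounded. Let $\mathbb E$ denote expectation under the probability measure proportional to $e^{-\phi}\Theta$.

For a polynomial $S(z,\xi)$, apply Stokes' theorem to $Se^{-\xi\cdot z}$ times $\Theta$ with $d\xi_a$ omitted. The boundary terms at $0$ and at infinity vanish, which leaves
$$\mathbb E[z_aS]=\mathbb E[\partial S/\partial\xi_a].$$
Repeated use of this identity gives
$$\mathbb E[P(z)(\xi\cdot p)^t]=t!\,P(p),\qquad\mathbb E\phi^t=(q+t-1)\,\mathbb E\phi^{t-1}=t!\binom{t+q-1}t .$$
Integrating the first equation against $\nu$ yields $t!\,|\int P\,d\nu|\le[\nu]_t\,\mathbb E\phi^t$. ∎

*Proof of Theorem 1.3.* Choose signs $f(x)$ so that $\|\nu^{(n)}\|_1=\int F\,d\nu$, where
$$F(z)=\sum_{x\in\mathbf I^n}f(x)\,z_{x_1}\cdots z_{x_n}.$$
Then $|F(z)|\le\|z\|_1^n$. Take $Q$ from Proposition 3.1. For large enough $C$, the hypothesis gives $t\ge d+\kappa$. Thus $P(z)=\sigma(z)^tQ(z/\sigma(z))$ is a homogeneous polynomial of degree $t$ that agrees with $Q$ on $H$.

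For $0\le y\le1$,
$$\sup_u\,(yu-\log\cosh u)=\tfrac{1+y}2\log(1+y)+\tfrac{1-y}2\log(1-y)\le y^2 .$$
Taking $y=(d+\kappa)/t$, we find that
$$|P(z)|\le(e/\tau)^{C\kappa}e^{(d+\kappa)^2/t}\,\|z\|_1^t$$
on $H$. The same bound holds on $V$ by homogeneity and continuity.

Now $(d+\kappa)^2=O(\kappa n)$ and $\binom{t+q-1}t\le(2en/\kappa)^\kappa$. Lemma 3.4 therefore bounds $|\int Q\,d\nu|$ by $e^{C\,L(\kappa,n,t)}[\nu]_t$. Finally, $|\int(F-Q)\,d\nu|\le e^{-\kappa}\|\nu\|$. ∎

## 4. ANALYSIS: THE FITTED POPULATION

We return to the parameters of Section 2. Let $w=\max_i\int p_i\,d\mu$ be the utility of the best seller, so that $1/N\le w\le\mathrm{OPT}_n$.

**LEMMA 4.1.** *If $M\ge CN^2\delta^{-2}\log(s/\delta)$, then with probability at least $1-\delta$ we have $|\hat\chi(i,g)-\chi_\mu(i,g)|\le\delta w$ for all items $i$ and tests $g$.*

*Proof.* Each summand of $\hat\chi(i,g)$ has modulus at most $1$ and second moment at most $w$. By Bernstein's inequality, a deviation above $\delta w/2$ has probability at most $4e^{-cM\delta^2w}$.

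Take a $\delta/(6s)$-net of the tests in the maximum norm. It can be chosen to have size at most $(Cs/\delta)^{2N}$ and to contain the all-ones vector. Apply a union bound over this net and over the items.

On the resulting event, every item has empirical frequency at most $2w$ as a first selection. Moving $g$ to its nearest net point then changes $\hat\chi-\chi_\mu$ by at most $3ws\cdot\delta/(6s)=\delta w/2$. ∎

We also use *barycentric spanners* [1]. A compact set spanning a real space of dimension $q$ contains a basis in which all its elements have coefficients in $[-1,1]$: take a basis of largest determinant in absolute value. A basis with coefficients in $[-2,2]$, called a 2-spanner, can be found in polynomial time by linear optimization over the set.

*Proof of Theorem 1.1, first part.* Assume the event of Lemma 4.1. The true population is a candidate in the fitting step, so $|\chi_\mu-\chi_{\hat\mu}|\le3\delta w$ everywhere.

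Define $d\nu_i=p_i\,d(\mu-\hat\mu)$. This measure has rank at most $2k$ and satisfies $[\nu_i]_t\le3\delta w$. The all-ones test shows that $\|\nu_i\|\le3w$. By Theorem 1.3,
$$\|\nu_i^{(n)}\|_1\le6\varepsilon w .$$

Consider the functionals $p\mapsto p_i$ on the joint span of the two supports. Let $i_1,\dots,i_q$, with $q\le2k$, index a barycentric spanner of them. Every $\nu_i$ is then a combination of the $\nu_{i_a}$ with coefficients in $[-1,1]$. For every rule $r$,
$$|\Lambda_\mu(r)-\Lambda_{\hat\mu}(r)|\le\sum_{x}\max_i|\nu_i^{(n)}(x)|\le\sum_{a=1}^q\|\nu_{i_a}^{(n)}\|_1\le12k\varepsilon w .$$
The best rule for $\hat\mu$ therefore loses at most $24k\varepsilon w\le\frac\gamma2\mathrm{OPT}_n$. The event fails with probability at most $\delta\le\gamma/2$. ∎

*Proof of Theorem 1.1, second part.* We replace the search for $\hat\mu$ by linear programs. Singular value decomposition and convex programming are treated as polynomial-time primitives.

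**1. A subspace.** Let $\hat S$ be the empirical distribution of the first two selections, viewed as an $N\times N$ matrix. Its mean $S=\int pp^{\mathsf T}d\mu$ has rank at most $k$, and $\mathbb E\|\hat S-S\|_F^2\le1/M$. Let $\Pi$ project onto the top $\min(k,N)$ left singular vectors of $\hat S$, and put $h(p)=|p-\Pi p|$.

In operator norm, $\|(I-\Pi)S\|\le2\|\hat S-S\|$. So with probability at least $1-\delta$,
$$\int h(p)^2d\mu\le2k(\delta M)^{-1/2}.$$

Let $U$ be spanned by the range of $\Pi$ and the all-ones vector $\mathbf 1$. Put $q=\dim U\le k+1$ and $K=U\cap\Delta$. The vector $\Pi p+h(p)\mathbf 1$ dominates $p$ coordinatewise. Normalizing it gives $p'\in K$ with $\|p-p'\|_1\le4Nh(p)$.

Let $\mu'$ be the law of $p'$. Since $M\ge N^8e^{C\,L(k_\gamma,n,s)}$,
$$\|\mu^{(n+1)}-\mu'^{(n+1)}\|_1\le(n+1)\int\|p-p'\|_1\,d\mu\le\delta/N\le\delta w.\tag{5}$$

**2. A finite set of users.** Compute a 2-spanner of $K$. Let $\mathcal P$ consist of the points of $K$ whose coefficients in this basis are multiples of $1/(4qn^2)$. There are $n^{O(k)}$ such points.

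Given $p\in K$ and $\eta=1/(4n^2)$, round the coefficients of $(1-\eta)p$ up to the grid. Then increase one of them until their sum is $1$. This produces a point $(1-\eta)p+\eta b\in\mathcal P$ with $b\in K$.

Markov's inequality for polynomials bounds the derivative of a polynomial of degree $n$ on $[0,1]$ by $2n^2$ times its maximum modulus. Applied to the segment from $p$ to $b$, it shows that
$$\max_K|P|\le2\max_{\mathcal P}|P|$$
for real polynomials $P$ of degree at most $n$. By the Hahn–Banach theorem, any measure $\nu$ on $K$ has the same moments up to degree $n$ as some signed measure on $\mathcal P$ of norm at most $2\|\nu\|$.

**3. A finite set of tests.** We compute a set $\mathcal G$ of $n^{O(k)}$ tests that forms a $1/(6t)$-net in the dual $\ell_1$ norm on the complex span of $U$.

To do this, take a 2-spanner of the $\ell_1$ unit ball of $U$. The dual norm of a functional is at most $4q$ times its largest modulus on this basis. Cover the possible vectors of values by a grid of mesh $1/(100qt)$. For each grid point, use convex programming to find a test whose values are closest to it, up to an additive error $1/(100qt)$.

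By Cauchy's estimate, a homogeneous polynomial of degree $t$ that is bounded by $1$ on a complex unit ball is $3t$-Lipschitz there. For signed measures $\nu$ on $K$, it follows that
$$[\nu]_t\le2\max_{g\in\mathcal G}\Big|\int(g\cdot p)^t\,d\nu\Big| .$$

**4. The linear programs.** Compute a 2-spanner of the coordinate functionals on $U$, so that $p_i=\sum_ac_{ia}p_{i_a}$ with $|c_{ia}|\le2$. Assume the event of Lemma 4.1. Then $\hat w=\max_i\hat\chi(i,\mathbf 1)$ lies in $[w/2,2w]$.

For each $a$, find a signed measure $\hat\nu_a$ on $\mathcal P$ of least norm such that, for all $g\in\mathcal G$, the real and imaginary parts of
$$\int(g\cdot p)^t\,d\hat\nu_a-\hat\chi(i_a,g)$$
are at most $4\delta\hat w$ in absolute value. On history $x$, recommend an item $i$ maximizing the score $\sum_ac_{ia}\hat\nu_a^{(n)}(x)$. All these computations take time polynomial in $M$ and $n^k$.

By (5) and Lemma 4.1, the measure $p_{i_a}\mu'$ has mass at most $2w$ and matches $\hat\chi(i_a,\cdot)$ to within $2\delta w$. Step 2 shows that the program is feasible and that $\|\hat\nu_a\|\le4w$. By Step 3, the difference $\nu=p_{i_a}\mu'-\hat\nu_a$ satisfies $[\nu]_t\le28\delta w$. Since $\|\nu\|\le6w$, Theorem 1.3 gives $\|\nu^{(n)}\|_1\le34\varepsilon w$. Therefore
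$$\sum_x\max_i\Big|\sum_ac_{ia}\hat\nu_a^{(n)}(x)-\mu^{(n+1)}(x,i)\Big|\le68(k+1)\varepsilon w+\delta w\le\frac{\gamma w}4 .$$
The rule loses at most twice this amount. The failure probability is at most $2\delta\le\gamma/2$. ∎

## 5. LOWER BOUNDS FOR EACH PARAMETER

We now prove Theorem 1.2. As in the impossibility results of [7], the utility is carried by special items that rarely appear in a history. Here, however, the rest of a long history identifies the right special item, and the difficulty lies in learning the correspondence.

Let $m=\lfloor k/3\rfloor$ and $\eta=1/(kn)$. There are $m$ special items. A user with *label* $y$ selects special item $y$ with probability $\eta$, and never selects the others. Her history of length $n$ contains a special item with probability at most $1/k$.

Each construction below is a random population. Bounding an algorithm's average utility over it yields a fixed hard population.

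**A family of distinguishable users.** Make each special item a cluster. Divide the other items as evenly as possible into $2m$ uniform clusters $(a,\pm)$, for $1\le a\le m$. A user of *type* $\theta\in[-1,1]^m$ gives cluster $(a,\pm)$ the weight $(1-\eta)(1\pm\theta_a)/(2m)$.

Every ordinary item has probability at most $4/N\le\eta/k$. Hence $\mathrm{OPT}=\eta$, and it suffices to show that the algorithm names the label with probability $O(1/k)$.

From the cluster counts in a history of length $n$, form the unbiased estimate
$$\hat\theta_a=\frac{m\,(\#(a,+)-\#(a,-))}{(1-\eta)n}.$$
It satisfies $\mathbb E|\hat\theta-\theta|^2\le2m^2/n$. Let $\mathcal T$ be a maximal subset of the cube with pairwise distances at least $30m/\sqrt n$. Comparing volumes gives
$$|\mathcal T|\ge\Big(\frac1{64}\sqrt{n/m}\Big)^m .$$
By Markov's inequality, a type in $\mathcal T$ can be recovered with probability at least $0.99$. Thus $\mathrm{OPT}_n\ge0.99\,\mathrm{OPT}$ whenever the types lie in $\mathcal T$ and determine the labels.

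**The length threshold.** Let $d=\lfloor\sqrt{mn}/1000\rfloor$. Since $n\ge Ck$, we have $d\ge m$, and so
$$m\binom{d+m}m\le(4ed/m)^m\le|\mathcal T| .$$
Tverberg's theorem [19] says that any $(m-1)(D+1)+1$ points in $\mathbb R^D$ can be split into $m$ parts whose convex hulls share a point. Apply it to the vectors of nonconstant monomials of degree at most $d$, evaluated on $\mathcal T$. We obtain distributions $\lambda_1,\dots,\lambda_m$ on $\mathcal T$ with disjoint supports and the same moments up to degree $d$.

For a permutation $\pi$ of $\{1,\dots,m\}$, define the population $\mu_\pi$ as follows. Draw $j$ uniformly, draw the type from $\lambda_j$, and assign the label $\pi(j)$. For a fixed label, $p$ is affine in the type. Hence $\mu_\pi^{(d)}$ does not depend on $\pi$.

Choose $\pi$ uniformly. If $s\le d$, the training data is independent of $\pi$, however large $M$ is. Given the data and a new history with no special item, the label is uniform. The algorithm thus succeeds with probability at most $1/m+1/k$. This proves case (a).

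**The term $kn/s$.** Suppose that $s>d$. Put $\kappa=\lfloor c_1kn/s\rfloor$, where the absolute constant $c_1$ is small enough that $C\sqrt{\kappa s}\le d$ for the constant $C$ of Theorem 1.3.

If $\kappa\ge k$, apply that theorem to $\mu_\pi-\mu_{\mathrm{id}}$, extrapolating from length $d$ to length $s$. The second term vanishes. The training data under $\mu_\pi$ is therefore within total variation $Me^{-\kappa}$ of data that does not depend on $\pi$. The success probability is at most
$$1/m+1/k+Me^{-\kappa}.$$
This is $O(1/k)$ when $M\le e^{c_1kn/(4s)}$.

**The term $k\log(en/k)$.** Now let the type be uniform on $\mathcal T$, and give each element of $\mathcal T$ an independent uniform label. The new user's type occurs among the training users with probability at most $M/|\mathcal T|$. If it does not, and her history has no special item, her label is uniform given everything observed.

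The success probability is thus $O(1/k)$ when $M\le|\mathcal T|/k$. For $k\ge C$ and $n\ge Ck$, we have $|\mathcal T|/k\ge(en/k)^{k/16}$.

These two bounds prove case (b). If $\kappa\ge k$, both apply, and one of the two terms of $L$ is at least $L/2$. If $\kappa<k$, then $L=O(k\log(en/k))$, and the second bound suffices.

**The factor $N^2$.** In case (c), we have $N\ge k^2n^2$, because $M\ge1$. Form $B=\lfloor N/(4m)\rfloor\ge k^2n$ blocks of $m$ ordinary items each. The remaining ordinary items, at least $N/2$ of them, form a uniform background cluster.

Assign the items of each block to clusters $1,\dots,m$ by an independent uniform bijection. Cluster $y$ has weight $\eta$ on special item $y$, and spreads its remaining weight evenly over its $B$ block items.

With probability $\vartheta=k^2n/N$, a user selects only from one uniformly chosen cluster $y$. Otherwise she selects only from the background. One selection reveals her cluster to an informed recommender, so $\mathrm{OPT}_n=\mathrm{OPT}\ge\vartheta\eta=k/N$. Recommendations of ordinary items contribute at most $2/N+\vartheta/B=O(\mathrm{OPT}/k)$.

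The training data touches at most $\vartheta Ms$ blocks in expectation. A new user outside the background meets one of these blocks with probability at most
$$\frac{n\vartheta Ms}{B}\le\frac{8k^3n^3M}{N^2}\le\frac1k .$$
If she meets none and selects no special item, the independent bijections leave her label uniform. The algorithm again names the label with probability $O(1/k)$. This completes the proof of Theorem 1.2. ∎

Our bounds locate the threshold only up to a constant factor. It remains open whether there is a single critical value of $s/\sqrt{kn}$ as $k$ and $n/k$ grow.
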